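# A Short Proof of the Estimation Bound for Factorized Diffusion Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A factorized diffusion map estimates eigenfunctions on $k$ blocks of variables and multiplies the results. The main theorem of Amizadeh, Valizadegan and Hauskrecht bounds the squared error of the $m$-th product by a weighted sum of at most $\lceil\lg m\rceil$ squared block errors. The weights are $2^i\ell^{2(k-1)}$, where $\ell$ is a sup-norm constant. We derive this theorem from one identity: under a product density, inner products multiply. For unit-norm factors, the identity gives weight $1$ under the factorized density, with no sup-norm hypothesis. Under the data density it gives weight $\ell^{2(k-1)}$, assuming a weaker form of the original hypothesis. As in the original, the limiting diffusion operators and the convergence within a single block are taken as given. The bound applies whenever the estimated eigenvalues select a correct product, which happens with probability tending to one.

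## 1 Introduction

Diffusion maps describe a distribution through the leading eigenfunctions of a random walk. The guarantees for estimating these eigenfunctions deteriorate quickly with the dimension. When the variables fall into independent blocks, one can instead estimate eigenfunctions in each block and multiply them.

Amizadeh, Valizadegan and Hauskrecht [1] quantified the gain. Their Theorem 2 says that the error of the $m$-th product is controlled by logarithmically many blocks. Its rate therefore depends on the block dimensions and not on the full dimension.

This paper gives a short proof of that theorem, starting from the same single-block convergence result. The idea is to compute the inner product of an eigenfunction with its estimate. For unit vectors, this number determines the error, and under a product density it is the product of the corresponding numbers in the blocks.

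For example, take two independent blocks with inner products $0.99$ and $0.98$, so that their squared errors are $0.02$ and $0.04$. The product has inner product $0.9702$ and squared error exactly $0.0596$, just below the sum of the two errors. The bound of [1] is $0.2\,\ell^2$.

When the blocks are independent, this one-line calculation is the entire perturbation argument. When they are dependent, a change of measure supplies the factor $\ell^{2(k-1)}$. We also prove the facts about product spectra that the theorem needs, so no lemma of [1] is used. Theorem 1 of [1], on the bias caused by imposing independence, is a separate statement and is not treated here.

## 2 Related Work

Separation of variables for diffusion maps appears in Nadler et al. [8], and Fergus et al. [2] used it for semi-supervised learning. Zhang et al. [10] and He et al. [5] study the reverse problem of recovering the factors of a product manifold from eigenvectors. Convergence in a single space is studied by Lee and Wasserman [7] and, in a minimax setting on manifolds, by García Trillos et al. [3].

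The closest work is [1], to which the theorem, the index set $S_m$ and the logarithmic count are due. The text of [1] available to us states the theorem without its proof. Its weights are exactly those of an induction that removes one factor at a time. Each step inserts a mixed product, applies $(a+b)^2\le2a^2+2b^2$, and bounds the unchanged factors in sup norm. We take that induction as the point of comparison, and we know of no later proof.

Our tools are classical. Multiplying inner products across factors is Kakutani's device for Hellinger integrals [6], and is the usual proof that squared Hellinger distance is subadditive. The counting argument is the hyperbolic-cross count familiar from tensor-product approximation [9]. The change of measure is the standard coordinatewise use of an $L^2$ to $L^\infty$ inequality. Our contribution is their application to this theorem.

## 3 Diffusion Framework

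Let $K_\varepsilon(x,y)=\exp(-\|x-y\|^2/4\varepsilon)$, and fix $t>0$. For a bounded, compactly supported density $\pi$, write $\langle f,g\rangle_\pi=\int fg\,\pi$, with norm $\|\cdot\|_\pi$. Define

$$
A_{\pi,\varepsilon}f(x)=\frac{\int K_\varepsilon(x,y)f(y)\pi(y)\,dy}{\int K_\varepsilon(x,y)\pi(y)\,dy},
\qquad
A^t_\pi f=\lim_{N\to\infty}(A_{\pi,t/N})^Nf. \tag{1}
$$

We keep the spectral framework of [1, 7] as a standing assumption. For the densities considered, the limit exists in $L^2(\pi)$ and is symmetric for the stationary weight $\pi^2$. Its eigenfunctions form an orthogonal basis for that weight, beginning with the constant $1$. Its eigenvalues are positive and decrease from $1$ to $0$.

The data are $n$ independent draws from such a density $p$ on $\mathbb R^d$. Split $x=(x_1,\dots,x_k)$ into blocks of dimensions $d_1,\dots,d_k$, with marginal densities $p_1,\dots,p_k$. Let $(\lambda_{i,j},\psi_{i,j})$ be the $j$-th eigenpair of $A^t_{p_i}$.

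To estimate this pair, form the row-normalized kernel matrix of the data in block $i$, with bandwidth $\varepsilon_i\asymp(\log n/n)^{2/(d_i+8)}$. Let $\hat\lambda_{i,j}$ be its $j$-th largest eigenvalue raised to the power $t/\varepsilon_i$. Let $\hat\psi_{i,j}$ be the Nyström extension of the corresponding eigenvector $u$:

$$
\hat\psi_{i,j}(x_i)\ \propto\ \frac{\sum_s K_{\varepsilon_i}(x_i,x_i^{(s)})\,u_s}{\sum_s K_{\varepsilon_i}(x_i,x_i^{(s)})}.
$$

We scale $\psi_{i,j}$ and $\hat\psi_{i,j}$ to unit norm in $L^2(p_i)$, with $\psi_{i,1}=\hat\psi_{i,1}=1$. Section 4.3 covers other scalings. Put

$$
e_{i,j}=\|\psi_{i,j}-\hat\psi_{i,j}\|_{p_i}^2,
\qquad
\rho_{i,j}=\frac{t\sqrt{d_i}}{\mu_{i,j}}\left[\frac{\log n}{n}\right]^{2/(d_i+8)},
$$

where $\mu_{i,j}=\min_{2\le h\le j}\log(\lambda_{i,h-1}/\lambda_{i,h})$. If this gap is zero, then $\rho_{i,j}=\infty$.

Fix $m$ and let $n\ge m$. The statistical input is the following.

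**(R) Single-block convergence.** For $i\le k$ and $2\le j\le m$, as $n\to\infty$,

$$
\hat\lambda_{i,j}\to\lambda_{i,j}\ \text{ in probability},\qquad e_{i,j}=O_P(\rho_{i,j}).
$$

Signs, and bases of multiple eigenspaces, may be chosen to match the estimates.

This is the background result that [1, Section 3 and Eq. (5)] quotes from [4, 7]. It says nothing about products. Like [1], we assume it and do not reprove it.

## 4 Factorized Diffusion Maps

### 4.1 The Product Spectrum

Let $q(x)=\prod_ip_i(x_i)$. We do not assume that $p=q$. For a *label* $J=(j_1,\dots,j_k)$ of positive integers, set

$$
\lambda_J=\prod_i\lambda_{i,j_i},\qquad \psi_J(x)=\prod_i\psi_{i,j_i}(x_i).
$$

Define $\hat\lambda_J$ and $\hat\psi_J$ in the same way when all $j_i\le n$.

The *true ranking* lists labels by decreasing $\lambda_J$, and the *estimated ranking* by decreasing $\hat\lambda_J$. Both break ties lexicographically. The factorized estimate is $\hat\psi_{q,m}=\hat\psi_{\hat J}$, where $\hat J$ is the $m$-th label of the estimated ranking. Let

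$$
S_m=\Big\{J:\ \prod_i j_i\le m\Big\}.
$$

**Lemma 1.** *The pairs $(\lambda_J,\psi_J)$ form a complete system of eigenpairs of $A^t_q$. The first $m$ labels of either ranking lie in $S_m$. A label in $S_m$ has at most $\min(k,\lfloor\lg m\rfloor)$ entries different from $1$.*

Thus only finitely many products matter, and each has few nonconstant factors. We write $\lambda_{q,m}$ for the $m$-th largest eigenvalue of $A^t_q$, counted with multiplicity. An *$m$-th eigenfunction* is an eigenfunction for $\lambda_{q,m}$ with unit norm in $L^2(q)$. It is unique up to sign when the eigenvalue is simple.

### 4.2 Error Analysis

Theorem 2 of [1] assumes that $\sup\{\|f\|_\infty:\|f\|_p\le1\}=\ell<\infty$. It asserts that

$$
\|\psi_{q,m}-\hat\psi_{q,m}\|_p^2
\le \ell^{2(k-1)}\max_{J\in S_m}\sum_{i}2^ie_{i,j_i}
=O_P\Big(\ell^{2(k-1)}\max_{J\in S_m}\sum_{i:\,j_i\ne1}2^i\rho_{i,j_i}\Big), \tag{2}
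$$

with at most $\min(k,\lceil\lg m\rceil)$ terms in the last sum. We need only the following special case of that hypothesis, and only when $p\ne q$.

**(L) Sup-norm bound.** For $i\le k$ and $j\le m$, every $f\in\operatorname{span}\{\psi_{i,j},\hat\psi_{i,j}\}$ satisfies $|f|\le\ell\|f\|_{p_i}$ on the support of $p_i$.

**Lemma 2.** *For every sample and every $J\in S_m$,*

$$
\|\psi_J-\hat\psi_J\|_q^2=2-2\prod_i\Big(1-\frac{e_{i,j_i}}2\Big)\le\sum_{i:\,j_i\ne1}e_{i,j_i}. \tag{3}
$$

*If (L) holds, then also*

$$
\|\psi_J-\hat\psi_J\|_p^2\le\ell^{2(k-1)}\|\psi_J-\hat\psi_J\|_q^2. \tag{4}
$$

So the block errors determine the error under $q$ exactly. The constant $\ell$ enters only when that error is measured under a different density.

**Theorem 1. Estimation error of the factorized map:** *In the framework of Section 3, assume (R). The event $\lambda_{\hat J}=\lambda_{q,m}$ has probability tending to one. On this event, $\psi_{q,m}:=\psi_{\hat J}$ is an $m$-th eigenfunction of $A_q^t$, and*

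$$
\|\psi_{q,m}-\hat\psi_{q,m}\|_q^2
\le\max_{J\in S_m}\sum_{i:\,j_i\ne1}e_{i,j_i}
=O_P\Big(\max_{J\in S_m}\sum_{i:\,j_i\ne1}\rho_{i,j_i}\Big). \tag{5}
$$

*Each sum has at most $\min(k,\lfloor\lg m\rfloor)$ terms. If (L) also holds, then $\|\psi_{q,m}-\hat\psi_{q,m}\|_p^2$ obeys the same bounds multiplied by $\ell^{2(k-1)}$.*

The last assertion is (2) with each $2^i$ replaced by $1$. The exceptional event does not affect an $O_P$ statement. The proofs are in the Appendix.

### 4.3 Comparison With The Original Statement

The following points are not needed for the proof. They explain its conventions and its relation to (2).

**(1) The labels must match.** The first inequality in (2) is stated in [1] without a condition on the rankings. However, no fixed multiple of the block errors bounds the error on all samples, uniformly over densities.

To see this, take $m=2$ and a sample from the uniform density on the unit square. By (R), it can be chosen with both block errors arbitrarily small. Exchange the coordinates if necessary, so that $\hat\psi_{q,2}$ depends only on $x_2$. Now regard the same points as a sample from the uniform density on $[0,L]\times[0,1]$, with $L>1$. The second eigenfunction is $\pm\sqrt2\cos(\pi x_1/L)$, which is orthogonal to the estimate. The squared error is therefore $2$, while the block errors return to their small values as $L\downarrow1$.

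The matching condition in Theorem 1 thus makes explicit something that (2) needs. If estimates are paired with eigenfunctions by label, Lemma 2 gives the bound on every sample.

**(2) The hypothesis on $\ell$.** Read over all of $L^2(p)$, the hypothesis of [1] cannot hold, because normalized indicators of small sets have arbitrarily large sup norm. Our proof does not exploit this. Condition (L) concerns finitely many spaces of dimension at most two. It holds with a finite, possibly sample-dependent $\ell$ whenever the $\psi_{i,j}$ are continuous on their supports.

If $p\le\kappa q$, then (4) holds immediately with the factor $\kappa$, and (L) is unnecessary. Such a $\kappa$ exists when the marginals are bounded away from zero on their supports.

**(3) Other scalings.** One could instead read $\ell$ as a bound on $|\psi_{i,j}|$ and $|\hat\psi_{i,j}|$ alone, with arbitrary normalization and with (R) assumed in that normalization. For $|a_i|,|b_i|\le\ell$, telescoping and Cauchy–Schwarz with $\sum_i2^{-i}<1$ give

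$$
\Big(\prod_ia_i-\prod_ib_i\Big)^2\le\ell^{2(k-1)}\Big(\sum_i|a_i-b_i|\Big)^2\le\ell^{2(k-1)}\sum_i2^i(a_i-b_i)^2.
$$

Put $a_i=\psi_{i,j_i}(x_i)$ and $b_i=\hat\psi_{i,j_i}(x_i)$, and integrate against $p$. Using the result in place of Lemma 2 proves (2) under this reading too. This variant is the induction of Section 2 in closed form, and we claim no novelty for it.

**(4) Sharpness.** Choose signs so that all $e_{i,j_i}\le2$, and put $s=\sum_ie_{i,j_i}$. The product in (3) is at most $\exp(-s/2)\le1-s/2+s^2/8$. Hence

$$
s-s^2/4\le\|\psi_J-\hat\psi_J\|_q^2\le s,
$$

so the inequality in (3) is asymptotically an equality as the block errors vanish.

## 5 Conclusions

Under a product density, the squared errors of unit-norm factors combine as squared Hellinger distances do. Given single-block convergence, this identity and a count of labels prove the estimation theorem of [1]. The weights $2^i$ disappear, and a sup-norm hypothesis is needed only to pass from the factorized density to a different data density.

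## Appendix: Proofs

**Proof of Lemma 1.** Both $K_\varepsilon$ and $q$ are products over the blocks. Fubini's theorem in (1) therefore gives $A_{q,\varepsilon}\prod_if_i=\prod_iA_{p_i,\varepsilon}f_i$ for $f_i\in L^2(p_i)$. Iterating and passing to the limit gives $A_q^t\psi_J=\lambda_J\psi_J$. The system is complete because products of orthogonal bases for the weights $p_i^2$ form an orthogonal basis for the weight $q^2$.

In either ranking, every label that is coordinatewise at most $J$ comes no later than $J$. There are $\prod_ij_i$ such labels, so

$$
2^{\#\{i:\,j_i\ne1\}}\le\prod_ij_i\le\operatorname{rank}(J).
$$

This proves the other two claims. ∎

**Proof of Lemma 2.** Put $c_i=\langle\psi_{i,j_i},\hat\psi_{i,j_i}\rangle_{p_i}=1-e_{i,j_i}/2$, so that $|c_i|\le1$. By Fubini's theorem, $\psi_J$ and $\hat\psi_J$ are unit vectors in $L^2(q)$ with inner product $\prod_ic_i$. Hence

$$
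\|\psi_J-\hat\psi_J\|_q^2=2\Big(1-\prod_ic_i\Big)=\sum_i2(1-c_i)\prod_{h<i}c_h\le\sum_ie_{i,j_i}.
$$

Since $e_{i,1}=0$, this is (3).

For (4), let $F=\psi_J-\hat\psi_J$. As a function of $x_i$ alone, $F$ lies in the span of $\psi_{i,j_i}$ and $\hat\psi_{i,j_i}$. Applying (L) in blocks $2,\dots,k$ gives, on the product of the supports,

$$
F(x)^2\le\ell^{2(k-1)}\int F(x_1,y_2,\dots,y_k)^2\prod_{i\ge2}p_i(y_i)\,dy_i.
$$

The right side depends only on $x_1$, so its integral against $p$ is $\ell^{2(k-1)}\|F\|_q^2$. ∎

**Proof of Theorem 1.** The set $S_m$ is finite. By (R), with probability tending to one, every strict inequality $\lambda_I>\lambda_J$ with $I,J\in S_m$ also holds for the estimates. The estimated ranking then lists $S_m$ in nonincreasing order of the true eigenvalues. Since $S_m$ contains the first $m$ labels of both rankings, $\lambda_{\hat J}=\lambda_{q,m}$.

Whenever this equality holds, $\psi_{\hat J}$ is an $m$-th eigenfunction by Lemma 1. Lemma 2 at $J=\hat J\in S_m$ gives the inequality in (5) and, under (L), its version for $p$. Lemma 1 bounds the number of terms. Finally, $\max_{i\le k,\,2\le j\le m}e_{i,j}/\rho_{i,j}$ is a maximum of finitely many $O_P(1)$ variables. It is therefore $O_P(1)$, which gives the rate. ∎
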